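\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\x{\bm{x}}
\def\ba{\bm{a}}
\def\be{\bm{e}}
\def\bpi{\bm{\pi}}
\def\bth{\bm{\vartheta}}
\def\D{\mathcal{D}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\X{\mathcal{X}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\R{\mathcal{R}}
\def\T{\mathcal{T}}
\def\Ls{\mathcal{L}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}

\title{On the Optimal Convergence of Augmented Gini Impurity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Gini impurity of Xu, Chen and Gao (2025) lets a tree account for a class that occurs only in unlabeled data. For $\kappa$ known classes and a fixed node holding a fraction $\gamma$ of two samples of size $n$, they bound its distance from the optimal squared loss by $O(\kappa\sqrt{\ln(\kappa/\delta)}/(\gamma\sqrt n))$ with probability $1-\delta$. We improve this to $14\sqrt{\ln(6/\delta)/(\gamma n)}$, for decision trees and neural trees alike, with no condition on the labeled data in the node. We then allow the node to be selected from the data. Over all such nodes that use $s$ of $d$ features, the error is $O(\sqrt{(s\ln(2d/(s\gamma))+\ln(1/\delta))/(\gamma n)})$. For small $\gamma$, both rates are minimax optimal up to universal constants. Finally, we show that splits can be selected at a faster rate than impurities can be estimated. The original splitting rule can do no better than a random guess when the best gain is $o(1/\sqrt n)$, whereas a modified rule of the same cost detects gains down to order $1/n$, up to logarithms. This gives a risk bound for greedy trees with an augmented class.
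\end{abstract}

\section{Introduction}

A classifier may be deployed on data containing a class for which it has seen no labels. In learning with augmented class \citep{Da2014}, the learner receives labeled examples of the known classes and unlabeled instances from the testing distribution, and has to infer the new class from the difference between the two samples.

Several approaches to this problem come with guarantees. \citet{Liu2018} gave PAC bounds for detecting the new class. \citet{Zhang2020} expressed the testing risk through the two observable distributions, and \citet{Shu2023} extended this to general losses. \citet{Xu2025} introduced the \emph{augmented Gini impurity} and used it to grow the forests of their LACForest approach. Their main theorem says that the impurity of a node converges to the optimal squared loss on that node. To our knowledge, it is the best bound available for this criterion.

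That theorem has three limitations. The bound grows linearly with the number of classes, and it is vacuous unless the node contains more than about $\kappa\sqrt n$ points. It requires labeled data in the node, which excludes the regions occupied by the augmented class alone. It also concerns a node fixed in advance, while a tree selects its nodes from the same data. We remove all three, and our contributions are the following.

\begin{itemize}
\item We sharpen the bound for the same impurity by a factor of order at least $\kappa/\sqrt\gamma$ for decision trees and $\kappa/\gamma^{3/2}$ for neural trees, under weaker hypotheses (Theorem~\ref{thm:fixed}). We extend it to nodes selected from the data (Theorem~\ref{thm:uniform}), and to an estimated proportion of the augmented class (Corollary~\ref{cor:theta}).

\item We prove matching lower bounds for all estimators, on a fixed node and over axis-parallel nodes (Theorem~\ref{thm:lower}). They determine the dependence on both sample sizes, the node size, the confidence, the dimension and the number of features used.

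\item We show that the truncation inside the impurity can mask all gains below $1/\sqrt n$ in the original splitting rule. We introduce the \emph{augmented Gini contrast}, which lowers this threshold to the optimal order $1/n$, up to logarithms (Theorems~\ref{thm:split} and~\ref{thm:separation}), and we bound the risk of trees grown with it (Corollary~\ref{cor:tree}).
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:split} treats splitting and related works. Section~\ref{sec:con} closes with open questions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

Write $[k]=\{1,\dots,k\}$ and $(z)_+=\max\{z,0\}$. Let $\|\cdot\|$ be the Euclidean norm, $\be_k$ the $k$-th unit vector and $\I[\cdot]$ the indicator. The constants $c,c_0,c_1$ and those hidden in $O(\cdot)$ are positive and universal, and $c$ may change between occurrences.

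The testing distribution $\D$ lives on $\X\times[\kappa+1]$ with $\X\subseteq\mathbb R^d$, and $\kappa+1$ is the augmented class. We work under the class shift assumption of \citet{Zhang2020} and \citet{Xu2025}.

\begin{assumption}\label{ass:shift}
For some $\theta\in(0,1)$, we have $\D=(1-\theta)\D_{\rm kc}+\theta\D_{\rm ac}$, where $\D_{\rm kc}$ is a distribution on $\X\times[\kappa]$ and $\D_{\rm ac}$ is a distribution on $\X\times\{\kappa+1\}$.
\end{assumption}

We observe two independent i.i.d.\ samples: $S_l$ consists of $n_l$ examples from $\D_{\rm kc}$, and $S_u$ consists of $n_u$ instances from the marginal $\D_\X$ of $\D$. Put
\[
\beta=1-\theta\qquad\text{and}\qquad n=\min\{n_l/\beta,\ n_u\}\ \ge\ \min\{n_l,n_u\}\ .
\]

A \emph{node} is a measurable function $\mu\colon\X\to[0,1]$, giving the probability that an instance is routed to it. This covers the leaves of neural trees. A node $\C\subseteq\X$ of a decision tree is identified with its indicator. The total mass and the known-class masses of a node, and their estimates, are
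\[
p_\mu=\E_\D[\mu(\x)],\qquad \ba_\mu=\beta\,\E_{\D_{\rm kc}}[\mu(\x)\be_y],\qquad
\hat p_\mu=\frac1{n_u}\sum_{\x\in S_u}\mu(\x),\qquad \hat\ba_\mu=\frac{\beta}{n_l}\sum_{(\x,y)\in S_l}\mu(\x)\be_y\ .
\]
Here $\ba_\mu,\hat\ba_\mu\in\mathbb R^\kappa$, and we write $a_\mu,\hat a_\mu$ for the sums of their coordinates. Assumption~\ref{ass:shift} gives $a_\mu\le p_\mu$, and the class distribution in the node is $\bpi_\mu=(\ba_\mu,\,p_\mu-a_\mu)/p_\mu$. If $p_\mu=0$, we let $\bpi_\mu$ be any probability vector. Since the mean minimizes squared error, the optimal squared loss in the node is
\[
\Ls^*_\mu=\min_{\bm w}\E_\D\big[\|\bm w-\be_y\|^2\ \big|\ \x\text{ is routed to }\mu\big]=1-\|\bpi_\mu\|^2\ ,
\]
and the last expression serves as the definition when $p_\mu=0$.

\begin{definition}[\citealp{Xu2025}]\label{def:gini}
With the convention $0/0=0$, the augmented Gini impurity of a node $\mu$ is
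\[
\G_\mu=1-\|\bth_\mu\|^2\ ,\qquad\text{where}\qquad
\bth_\mu=\frac{\big(\hat\ba_\mu,\ (\hat p_\mu-\hat a_\mu)_+\big)}{\max\{\hat p_\mu,\hat a_\mu\}}\ .
\]
\end{definition}

This is their Definitions 1 and 2 written in vector form. Their Theorem 1 states that, for a fixed set $\C$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\Ls^*_\C-\G_\C|\le O\left(\frac{\kappa}{\gamma}\sqrt{\frac{\ln(\kappa/\delta)}{\min\{n_l,n_u\}}}\right)
\end{equation}
provided that $\C$ contains at least a fraction $\gamma$ of each sample. Their Theorem 2 treats leaves of neural trees. It has $\gamma^2$ in place of $\gamma$, and also requires both population masses to be at least $\gamma$.

\section{Our Convergence Analysis}\label{sec:conv}

This section finds the optimal rate for the impurity in Definition~\ref{def:gini}. We control the whole vector $\bth_\mu$ in Euclidean norm, which removes $\kappa$. We also use $a_\mu\le p_\mu$ to bound the variance in both samples by the single quantity $p_\mu$.

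\subsection{Convergence on a Fixed Node}

For a node $\mu$, let
\[
p^+_\mu=\max\{p_\mu,\hat p_\mu\}\qquad\text{and}\qquad
\varepsilon_\mu=\max\big\{|\hat p_\mu-p_\mu|,\ |\hat a_\mu-a_\mu|,\ \|\hat\ba_\mu-\ba_\mu\|\big\}\ .
\]

\begin{definition}
For $\alpha>0$, a node $\mu$ is $\alpha$-accurate if $\varepsilon_\mu\le(2p^+_\mu\alpha)^{1/2}+\alpha$.
\end{definition}

All our upper bounds pass through the following deterministic statement.

\begin{lemma}\label{lem:det}
If $\mu$ is $\alpha$-accurate, then
\[
\big|\sqrt{\hat p_\mu}-\sqrt{p_\mu}\big|\le2\sqrt\alpha\ ,\qquad
\sqrt{p^+_\mu}\,\|\bth_\mu-\bpi_\mu\|\le7\sqrt\alpha\ ,\qquad
\sqrt{p^+_\mu}\,|\Ls^*_\mu-\G_\mu|\le14\sqrt\alpha\ .
\]
\end{lemma}

Together with a Bernstein inequality for vectors, this gives our first result.

\begin{theorem}\label{thm:fixed}
Fix a node $\mu$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have
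\[
\|\bth_\mu-\bpi_\mu\|\le7\sqrt{\frac{\ln(6/\delta)}{\gamma n}}\qquad\text{and}\qquad
|\Ls^*_\mu-\G_\mu|\le14\sqrt{\frac{\ln(6/\delta)}{\gamma n}}
\]
for every $\gamma>0$ such that $\hat p_\mu\ge\gamma$ or $p_\mu\ge\gamma$.
\end{theorem}

Theorem~\ref{thm:fixed} implies Eqn.~\eqref{eq:old} and its analogue for neural trees. When the two samples have comparable sizes, the error vanishes as soon as the number of unlabeled instances in the node grows, however many classes there are. The node may contain no labeled example at all. Appendix~\ref{app:fixed} gives the proof.

\subsection{Convergence on Nodes Selected from Data}

For a learned node, we need a bound that holds over a whole family. To ensure measurability, we assume that each family has a countable subfamily of which every member is a pointwise limit.

\begin{definition}
Let $A\ge e$ and $v\ge1$. A family $\M$ of nodes has type $(A,v)$ if, for every finitely supported distribution $Q$ on $\X$ and every $\epsilon\in(0,1]$, it can be covered by at most $(A/\epsilon)^v$ balls of $L_2(Q)$ with radius $\epsilon$ and centers in $\M$.
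\end{definition}

Let $\R_s$ be the family of boxes that restrict at most $s$ features, each to a possibly unbounded interval $(z,z']$. It contains every decision tree node of depth at most $s$, and $\R_d$ contains the nodes of every depth. For $s\in[d]$, the family $\R_s$ has type $(16d/s,4s)$. For neural trees, suppose that the gates, including the encoder, range over a class of pseudo-dimension at most $V\ge1$. Then the leaves reached through $l$ gates form a family of type $(16l,2lV)$. Both facts are checked in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:uniform}
Let $\M$ have type $(A,v)$, let $\gamma\in(0,1]$ and $\delta\in(0,1)$, and put
\[
\alpha=c_0\,\frac{v\ln(A/\gamma)+\ln(1/\delta)}{n}
\]
for a large enough universal $c_0$. With probability at least $1-\delta$, every $\mu\in\M$ with $p^+_\mu\ge\gamma$ is $\alpha$-accurate. For $\gamma=1/n$, the conclusion holds for every $\mu\in\M$.
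\end{lemma}

Lemmas~\ref{lem:det} and~\ref{lem:uniform} yield the uniform version of Theorem~\ref{thm:fixed}.

\begin{theorem}\label{thm:uniform}
Let $\M$ have type $(A,v)$, and let $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\mu\in\M$ with $\hat p_\mu\ge\gamma$ or $p_\mu\ge\gamma$ satisfy
\[
|\Ls^*_\mu-\G_\mu|\le O\left(\sqrt{\frac{v\ln(A/\gamma)+\ln(1/\delta)}{\gamma n}}\right).
\]
In particular, for $\M=\R_s$ with $s\in[d]$, the bound is
\begin{equation}\label{eq:boxes}
O\left(\sqrt{\frac{s\ln(2d/(s\gamma))+\ln(1/\delta)}{\gamma n}}\right).
\end{equation}
The same bounds hold for $\|\bth_\mu-\bpi_\mu\|$.
\end{theorem}

One event therefore covers every node in the first step of LACForest, for any number of trees, and the bound contains neither $\kappa$ nor $\ln n$. The proof in Appendix~\ref{app:uniform} applies chaining directly to a vector-valued process, since a union bound over classes would bring $\kappa$ back.

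The impurity depends on $\theta$, which is rarely known. Following the minimum-ratio idea of \citet{Blanchard2010}, we can estimate it from the nodes themselves.

\begin{corollary}\label{cor:theta}
On the event of Lemma~\ref{lem:uniform}, let $\N\subseteq\M$ be any finite, possibly data-dependent, set of nodes with $\hat p_\mu\ge\gamma$ that includes the root $\X$. Put
\[
\hat\beta=\min_{\mu\in\N}\frac{n_u^{-1}\sum_{\x\in S_u}\mu(\x)}{n_l^{-1}\sum_{(\x,y)\in S_l}\mu(\x)}
\qquad\text{and}\qquad \zeta=\min_{\mu\in\N}\pi_{\mu,\kappa+1}\ ,
\]
and let $\G'_\mu$ be the impurity computed with $\hat\beta$ in place of $\beta$. Then $|\Ls^*_\mu-\G'_\mu|\le36\sqrt{\alpha/\gamma}+2\zeta$ for all $\mu\in\M$ with $p^+_\mu\ge\gamma$.
\end{corollary}

Thus the rate of Theorem~\ref{thm:uniform} is attained without knowing $\theta$ whenever some node of $\N$ is free of the augmented class. The learner need not know which node this is.

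\subsection{Minimax Lower Bounds}

We now show that no other estimator has a better rate, even one that knows $\theta$, $\gamma$ and $\delta$.

\begin{theorem}\label{thm:lower}
Let $\kappa,n_l,n_u\ge1$, $\theta\in(0,1)$, $0<\gamma\le\theta^2(1-\theta)^2/8$ and $0<\delta<1/16$. Below, $\D$ satisfies Assumption~\ref{ass:shift} with this $\theta$.
\begin{enumerate}
\item[(a)] For every measurable $\C$ with $\emptyset\ne\C\subsetneq\X$ and every estimator $\hat\Ls$, there is a $\D$ with $p_\C\ge\gamma$ such that, with probability greater than $\delta$,
\[
|\Ls^*_\C-\hat\Ls|\ge c_1\min\left\{1,\sqrt{\frac{\ln(1/\delta)}{\gamma n}}\right\}.
\]
\item[(b)] Let $\X=\mathbb R^d$ and $s\in[d]$. For every family of estimators $(\hat\Ls_\C)_{\C\in\R_s}$, there is a $\D$ such that, with probability greater than $\delta$,
\[
\sup_{\C\in\R_s:\ p_\C\ge\gamma}|\Ls^*_\C-\hat\Ls_\C|\ge c_1\min\left\{1,\sqrt{\frac{s\ln(2d/(s\gamma))+\ln(1/\delta)}{\gamma n}}\right\}.
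\]
\end{enumerate}
\end{theorem}

Since $|\Ls^*_\C-\G_\C|\le1$, these bounds match Theorem~\ref{thm:fixed} and Eqn.~\eqref{eq:boxes} up to universal constants. They also determine how small the nodes may be. In the stated range of $\gamma$, uniformly consistent estimation over $\R_s$ is possible if and only if $\gamma n/(s\ln(2d/(s\gamma)))\to\infty$. The proof in Appendix~\ref{app:lower} builds many boxes of mass about $\gamma$ with limited overlaps, and hides a perturbation in one of them.

\section{Faster Convergence for Splitting}\label{sec:split}

A tree uses impurities only to compare splits. This section shows that small gains can be resolved far below the $1/\sqrt n$ accuracy of Theorem~\ref{thm:lower}, but that subtracting augmented Gini impurities does not achieve this.

\subsection{Augmented Gini Contrast}

Let a node $\C$ be split into $\C_1$ and $\C_2$. By the usual variance decomposition \citep{Breiman1984}, the gain in squared loss is
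\[
\Gamma=p_\C\Ls^*_\C-p_{\C_1}\Ls^*_{\C_1}-p_{\C_2}\Ls^*_{\C_2}
=\frac{p_{\C_1}p_{\C_2}}{p_{\C_1}+p_{\C_2}}\,\|\bpi_{\C_1}-\bpi_{\C_2}\|^2\ .
\]
LACForest estimates the first expression. Up to the factor $\hat p_\C$, it maximizes the \emph{reduction}
\begin{equation}\label{eq:reduction}
\hat p_\C\G_\C-\hat p_{\C_1}\G_{\C_1}-\hat p_{\C_2}\G_{\C_2}\ .
\end{equation}
We estimate the second expression instead.

\begin{definition}
With $0/0=0$, the augmented Gini contrast of the split is
\[
\hat\Gamma=\frac{\hat p_{\C_1}\hat p_{\C_2}}{\hat p_{\C_1}+\hat p_{\C_2}}\,\|\bth_{\C_1}-\bth_{\C_2}\|^2\ .
\]
\end{definition}

Both criteria take $O(\kappa)$ operations on the same counts. They coincide when $\hat a\le\hat p$ in both children, because $\bth_\C$ is then the weighted mean of $\bth_{\C_1}$ and $\bth_{\C_2}$. They can differ when the truncation in Definition~\ref{def:gini} is active. This is common in regions without augmented instances, where $a=p$.

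\begin{theorem}\label{thm:split}
Let $s\ge1$ and $\delta\in(0,1)$, and put $\alpha=c\,(s\ln(2dn)+\ln(1/\delta))/n$ for a large enough universal $c$. With probability at least $1-\delta$, every split with both children in $\R_s$ satisfies
\[
\big|\sqrt{\hat\Gamma}-\sqrt{\Gamma}\big|\le20\sqrt\alpha\ .
\]
Consequently, if a split maximizes $\hat\Gamma$ over a set of such splits whose gains have supremum $\Gamma^*$, then its gain satisfies $\sqrt\Gamma\ge\sqrt{\Gamma^*}-40\sqrt\alpha$.
\end{theorem}

No minimum node size is required, and the selected split has nearly the best gain once $\Gamma^*\gg\alpha$.

The reduction does not have this property. Fix $\theta\in(0,1)$ and $m\ge2$, and let $\kappa=2$ and $\X=\{0,1\}^{m+1}$. Augmented instances have $x_{m+1}=1$. Under $\D_{\rm kc}$, let $x_{m+1}=0$, let $(x_1,\dots,x_m)$ be uniform, and let
\[
\Pr[y=1\mid\x]=1/2+\epsilon\,(2x_{j^*}-1)\qquad\text{for some }j^*\in[m]\text{ and }\epsilon\in(0,1/2)\ .
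\]
The node $\C=\{\x:x_{m+1}=0\}$ has $m$ nontrivial splits. The split on $j^*$ has gain $g=2\beta\epsilon^2$, and the others have gain zero.

\begin{theorem}\label{thm:separation}
In this example, let $n_l\to\infty$ and $n_u/n_l\to\infty$, with $\epsilon$ allowed to vary. Consider the probability of selecting $j^*$ among the $m$ splits.
\begin{enumerate}
\item[(a)] If $g\sqrt n\to0$, it tends to $1/m$ for the maximizer of the reduction \eqref{eq:reduction}.
\item[(b)] If $gn\to\infty$, it tends to $1$ for the maximizer of the contrast.
\item[(c)] If $gn\to0$, its average over $j^*\in[m]$ tends to $1/m$ for every selection rule.
\end{enumerate}
\end{theorem}

Even with abundant unlabeled data, the reduction thus needs order $1/g^2$ labels to find a split of gain $g$. The contrast needs order $1/g$, which is optimal. Both theorems are proved in Appendix~\ref{app:split}.

\subsection{Construction of Greedy Trees}

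Grow a tree for $s$ levels, splitting every node by a feature and threshold that maximize $\hat\Gamma$. Ties are broken arbitrarily, and empty children are allowed. The tree predicts $\T(\x)=\bth_\C$ on each leaf $\C$. Let $\bm\eta(\x)=\E_\D[\be_y\mid\x]$ be the posterior over all $\kappa+1$ classes, and let
\[
W(\C)=\E_\D\big[\I[\x\in\C]\,\|\bm\eta(\x)-\bpi_\C\|^2\big]\ .
\]
We use the sufficient impurity decrease condition of \citet{Chi2022}.

\begin{corollary}\label{cor:tree}
Suppose that, for some $\lambda\in(0,1)$ and every $\C\in\R_d$, the supremum of $\Gamma$ over the axis-parallel splits of $\C$ is at least $\lambda W(\C)$. Then, with probability at least $1-\delta$,
\[
\E_{\x\sim\D_\X}\|\T(\x)-\bm\eta(\x)\|^2\le2(1-\lambda)^s+O\left(\frac{2^s\,(s\ln(2dn)+\ln(1/\delta))}{(1-\lambda)\,n}\right).
\]
\end{corollary}

For fixed $\lambda$, the best depth gives the rate $n^{-\phi}$ up to logarithms, where $\phi=\ln\frac1{1-\lambda}\big/\ln\frac2{1-\lambda}$. \citet{Mazumder2023} proved this exponent for fully supervised regression trees. Corollary~\ref{cor:tree} attains it for any number of classes when one class is never labeled.

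\subsection{Related Works}

The closest work is \citet{Xu2025}, to whom the impurity and the question of its convergence are due. For one known class, the problem is positive-unlabeled learning, and $\hat p_\C\G_\C$ is proportional to the non-negative quadratic criterion of \citet{Wilton2022}. They also studied an untruncated criterion, which can be infinite and overfits in their experiments. The contrast keeps the truncation and is bounded. Estimating a mixture proportion by a minimum ratio goes back to \citet{Blanchard2010}. \citet{Scott2015} gave rates for it, and \citet{Bekker2018} searched for the minimizing region with a tree.

For supervised trees with scalar responses, uniform concentration over nodes was developed by \citet{Wager2015}, \citet{Mazumder2023} and \citet{Xu2026}. The last paper bounds node averages and square roots of impurity decreases with a complexity term $s\ln(dn)$. Theorem~\ref{thm:split} has the same square-root form as their bound, and Theorem~\ref{thm:separation} shows that the criterion has to be changed for this form to hold with an augmented class. Relative deviation bounds with $\ln(1/\gamma)$ in place of $\ln n$ are known for scalar averages \citep{Li2001,Gine2006}. Our proof of Lemma~\ref{lem:uniform} adapts their chaining and localization methods to vectors.

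\section{Conclusion}\label{sec:con}

We have determined the convergence rate of the augmented Gini impurity, on a fixed node and uniformly over axis-parallel nodes. The rate does not depend on the number of classes, and it is minimax optimal for $\gamma\le\theta^2(1-\theta)^2/8$. For the selection of splits, replacing the reduction by the contrast can lower the number of labels needed from $1/g^2$ to $1/g$. Our results are theoretical, and they do not cover the pseudo-labeling step of LACForest. An analysis of that step and an empirical comparison of the two splitting rules remain to be done.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

\subsection{Known Results}\label{app:tools}

We use the following published results.

\begin{description}
\item[(F1)] \citep[Theorems 3.4 and 3.5]{Pinelis1994} Let $\bm\xi_i$ be independent centered vectors in a Euclidean space of any dimension. If $\|\bm\xi_i\|\le b$ and $\sum_i\E\|\bm\xi_i\|^2\le V$, then $\|\sum_i\bm\xi_i\|\le\sqrt{2Vt}+2bt/3$ with probability at least $1-2e^{-t}$. If $\|\bm\xi_i\|\le b_i$, then $\Pr[\|\sum_i\bm\xi_i\|\ge z]\le2\exp(-z^2/(2\sum_ib_i^2))$.

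\item[(F2)] (Talagrand's inequality; \citealp{Bousquet2002}) Consider a countable class of functions with $|f|\le1$ and $\E f^2\le r$. Let $Z$ be the supremum of the absolute deviations of their averages over $N$ i.i.d.\ points from their means. Then $Z\le2\E Z+c(\sqrt{r\tau/N}+\tau/N)$ with probability at least $1-e^{-\tau}$.

\item[(F3)] \citep{Haussler1995} In a class of $[0,1]$-valued functions of pseudo-dimension at most $V$, every $\epsilon$-separated subset in $L_1(Q)$ has at most $e(V+1)(2e/\epsilon)^V$ elements, for $\epsilon\in(0,1]$.

\item[(F4)] \citep[Chapter 2]{Tsybakov2009} Suppose that $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $K$. Every test among them has maximal error probability at least $1-(K+\ln2)/\ln M$. For $M=2$, this probability is also at least $e^{-K}/4$.
\end{description}

We check the types claimed in Section~\ref{sec:conv}. For $[0,1]$-valued functions, the squared $L_2$ distance is at most the $L_1$ distance. By (F3), a class of pseudo-dimension at most $V$ therefore has $L_2$ covers of size at most $e(V+1)(2e/\epsilon^2)^V\le(8/\epsilon)^{2V}$. Boxes on $s$ given features have VC dimension at most $2s$. Hence $\R_s$ has covers of size at most
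\[
(ed/s)^s(8/\epsilon)^{4s}\le(16d/(s\epsilon))^{4s}\ .
\]
A leaf of a neural tree is a product of $l$ factors $f$ or $1-f$, where each $f$ is a gate. The product is $1$-Lipschitz in each factor. Covering every gate at radius $\epsilon/l$ gives at most $2^l(8l/\epsilon)^{2lV}\le(16l/\epsilon)^{2lV}$ centers for the family of all such products.

\subsection{Proofs of Lemma~\ref{lem:det} and Theorem~\ref{thm:fixed}}\label{app:fixed}

We omit the subscript $\mu$. Note that two nonnegative vectors of norm at most $1$ are at distance at most $\sqrt2$.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $p^-=\min\{p,\hat p\}$. Accuracy gives $p^+\le p^-+\sqrt{2p^+\alpha}+\alpha$, that is,
\[
\big(\sqrt{p^+}-\sqrt{\alpha/2}\big)^2\le p^-+3\alpha/2\ .
\]
The first claim follows because $\sqrt{1/2}+\sqrt{3/2}<2$.

Let $\bar p=\max\{\hat p,\hat a\}$. Since $p=\max\{p,a\}$, we have $|\bar p-p|\le\varepsilon$, and so $p^+\le\bar p+\varepsilon$. From $\bar p\,\bth=(\hat\ba,\bar p-\hat a)$ and $p\,\bpi=(\ba,p-a)$, we get
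\[
\bar p\,(\bth-\bpi)=(\hat\ba-\ba,\ a-\hat a)+(\bar p-p)(\be_{\kappa+1}-\bpi)\ .
\]
Each term on the right has norm at most $\sqrt2\varepsilon$. Therefore
\[
p^+\|\bth-\bpi\|\le\bar p\,\|\bth-\bpi\|+\sqrt2\varepsilon\le3\sqrt2\varepsilon\ .
\]
We may assume $p^+>0$. With $z=\sqrt{\alpha/p^+}$, this gives $\|\bth-\bpi\|\le6z+3\sqrt2z^2$, which is at most $7z$ if $z\le0.21$. If $z>0.21$, then $\|\bth-\bpi\|\le\sqrt2<7z$. This proves the second claim. The third follows from $|\Ls^*-\G|=\big|\|\bth\|^2-\|\bpi\|^2\big|\le2\|\bth-\bpi\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Under $\D_{\rm kc}$, the centered vector $\mu(\x)\be_y-\ba/\beta$ has norm at most $\sqrt2$. Its second moment is at most $\E_{\D_{\rm kc}}[\mu]=a/\beta\le p/\beta$. By (F1) and $2\sqrt2/3<1$, with probability at least $1-2e^{-t}$,
\[
\|\hat\ba-\ba\|\le\beta\left(\sqrt{\frac{2pt}{\beta n_l}}+\frac t{n_l}\right)\le\sqrt{\frac{2pt}n}+\frac tn\ .
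\]
The same argument for the scalar $\mu(\x)$ bounds $|\hat a-a|$. Under $\D_\X$ we have $\E[\mu^2]\le p$, which gives the same bound for $|\hat p-p|$. Thus
\begin{equation}\label{eq:fixedacc}
\Pr[\mu\text{ is }(t/n)\text{-accurate}]\ge1-6e^{-t}\ .
\end{equation}
Take $t=\ln(6/\delta)$ and apply Lemma~\ref{lem:det} with $p^+\ge\gamma$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:uniform}, Theorem~\ref{thm:uniform} and Corollary~\ref{cor:theta}}\label{app:uniform}

We first prove a local deviation bound that is free of the dimension.

\begin{lemma}\label{lem:chain}
Let $(\x_i,\bm b_i)_{i\in[N]}$ be i.i.d., where the $\bm b_i$ are unit vectors in a Euclidean space. Let $\M$ have type $(A,v)$, let $r\in(0,1]$, and let $\F\subseteq\M$ be countable with $\E[\mu(\x_1)^2]\le r$ for all $\mu\in\F$. For $\tau>0$, put $t=v\ln(A/r)+\tau$. With probability at least $1-e^{-\tau}$,
\[
Z:=\sup_{\mu\in\F}\Big\|\frac1N\sum_{i}\mu(\x_i)\bm b_i-\E[\mu(\x_1)\bm b_1]\Big\|\le c\left(\sqrt{\frac{rt}N}+\frac tN\right).
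\]
\end{lemma}

\begin{proof}
The variable $Z$ is the supremum of the deviations of the functions $\mu(\x)\langle\bm w,\bm b\rangle$, with $\bm w$ in a countable dense subset of the unit sphere. These functions satisfy the hypotheses of (F2), so it suffices to bound $\E Z$.

Let $\sigma_i$ be independent uniform signs, and define
\[
\bm X_\mu=\frac1N\sum_i\sigma_i\mu(\x_i)\bm b_i\ ,\qquad Y_\mu=\frac1N\sum_i\sigma_i\mu(\x_i)^2\ ,\qquad
\|f\|_N^2=\frac1N\sum_if(\x_i)^2\ .
\]
Put $\rho=\max\{\sqrt r,\ \sup_{\mu\in\F}\|\mu\|_N\}\le1$, and condition on the data. For $k\ge1$, take a cover of $\M$ in $\|\cdot\|_N$ of radius $2^{-k}\rho$ and size at most $(2^kA/r)^v$. For $\mu\in\F$, let $\mu_k$ be a nearest center, and let $\mu_0=0$. Then
\[
\bm X_\mu=\sum_{k\ge1}(\bm X_{\mu_k}-\bm X_{\mu_{k-1}})\qquad\text{and}\qquad\|\mu_k-\mu_{k-1}\|_N\le3\cdot2^{-k}\rho\ .
\]
By the second part of (F1), the $k$-th increment has norm at least $z$ with probability at most $2\exp(-N4^kz^2/(18\rho^2))$. There are at most $(2^kA/r)^{2v}$ pairs $(\mu_{k-1},\mu_k)$. A union bound at each level and integration over $z$ give
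\begin{equation}\label{eq:chain}
\E_\sigma\sup_{\mu\in\F}\|\bm X_\mu\|\le c\sum_{k\ge1}2^{-k}\rho\sqrt{\frac{v(k+\ln(A/r))}N}\le c\rho\sqrt{\frac tN}\ .
\end{equation}
Since $|\mu_k^2-\mu_{k-1}^2|\le2|\mu_k-\mu_{k-1}|$, the same argument gives $\E_\sigma\sup_\F|Y_\mu|\le c\rho\sqrt{t/N}$. By symmetrization,
\[
(\E\rho)^2\le\E\rho^2\le r+2\,\E\sup_{\mu\in\F}|Y_\mu|\le r+c\sqrt{t/N}\ \E\rho\ ,
\]
and hence $\E\rho\le\sqrt r+c\sqrt{t/N}$. Symmetrization and Eqn.~\eqref{eq:chain} now give
\[
\E Z\le2\,\E\sup_{\mu\in\F}\|\bm X_\mu\|\le c\big(\sqrt{rt/N}+t/N\big)\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $t=v\ln(A/\gamma)+\ln(1/\delta)\ge1$, and let $\M_0$ be the countable dense subfamily of $\M$. For $j=0,\dots,J$ with $J=\lceil\log_2(1/\gamma)\rceil$, put
\[
r_j=\min\{1,2^j\gamma\}\qquad\text{and}\qquad\F_j=\{\mu\in\M_0:p_\mu\le r_j\}\ .
\]
Set $\tau=\ln(3(J+1)/\delta)$, so that $\tau\le ct$. We apply Lemma~\ref{lem:chain} three times to each nonempty $\F_j$. On $S_u$, we take $\bm b=1$ and $r=r_j$. On $S_l$, we take $\bm b=1$ and then $\bm b=\be_y$, both with $r=\min\{1,r_j/\beta\}$, and multiply the resulting bounds by $\beta$. In each case $r\ge\gamma$. Hence, with probability at least $1-\delta$, we have $\varepsilon_\mu\le c(\sqrt{r_jt/n}+t/n)$ for all $j$ and all $\mu\in\F_j$.

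Every $\mu\in\M_0$ lies in some $\F_j$ with $r_j\le2\max\{p_\mu,\gamma\}$, and so
\[
\varepsilon_\mu\le c\left(\sqrt{\max\{p_\mu,\gamma\}\,t/n}+t/n\right).
\]
This inequality extends to $\M$ by dominated convergence. If $p_\mu^+\ge\gamma$, then $\max\{p_\mu,\gamma\}\le p^+_\mu$, which proves the first claim for large $c_0$. If $\gamma=1/n$, then $\sqrt{\gamma t/n}\le t/n$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
On the event of Lemma~\ref{lem:uniform}, Lemma~\ref{lem:det} gives $\|\bth_\mu-\bpi_\mu\|\le7\sqrt{\alpha/\gamma}$ and $|\Ls^*_\mu-\G_\mu|\le14\sqrt{\alpha/\gamma}$ whenever $p^+_\mu\ge\gamma$. For Eqn.~\eqref{eq:boxes}, use the type $(16d/s,4s)$ and $\ln(16z)\le4\ln(2z)$ for $z\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
Let $z=\sqrt{\alpha/\gamma}$. We may assume $z\le1$, since $\Ls^*_\mu$ and $\G'_\mu$ lie in $[0,1]$. For $\mu\in\N$, accuracy and the first claim of Lemma~\ref{lem:det} give $\varepsilon_\mu\le\sqrt{2\hat p_\mu\alpha}+4\alpha$. As $a_\mu=(1-\pi_{\mu,\kappa+1})p_\mu$, we obtain
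\[
\left|\frac{\hat a_\mu}{\hat p_\mu}-(1-\pi_{\mu,\kappa+1})\right|\le\frac{2\varepsilon_\mu}{\hat p_\mu}\le2\sqrt2z+8z^2\le11z\ .
\]
Thus $\Lambda=\beta/\hat\beta=\max_{\mu\in\N}\hat a_\mu/\hat p_\mu$ satisfies $|\Lambda-1|\le\zeta+11z$. It is positive because $\N$ contains the root.

Now take any node. If $\hat a=0$ or $\hat p=0$, then $\G'=\G$. Otherwise, with $\hat r=\min\{1,\hat a/\hat p\}$ and $\hat{\bm q}=\hat\ba/\hat a$,
\begin{equation}\label{eq:rq}
\G=1-(1-\hat r)^2-\hat r^2\|\hat{\bm q}\|^2\ .
\end{equation}
This expression is $2$-Lipschitz in $\hat r\in[0,1]$. Replacing $\beta$ by $\hat\beta$ leaves $\hat{\bm q}$ unchanged and turns $\hat r$ into $\min\{1,\hat a/(\Lambda\hat p)\}$. Since $|\min\{1,w\}-\min\{1,w/\Lambda\}|\le|\Lambda-1|$ for all $w\ge0$, we get $|\G'-\G|\le2\zeta+22z$. It remains to add $|\Ls^*-\G|\le14z$, which holds when $p^+\ge\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

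Let $B=\lfloor\theta\beta/(2\gamma)\rfloor$. The condition on $\gamma$ gives $\theta\beta/(2\gamma)\ge\max\{16,\sqrt{2/\gamma}\}$, so
\[
B\ge16\ ,\qquad B\ge\gamma^{-1/2}\ ,\qquad \frac{\theta\beta}{4\gamma}\le B\le\frac{\theta\beta}{2\gamma}\ .
\]
We first work in $\mathbb R^d$ with a given $s\in[d]$.

\paragraph{Step 1: a family of boxes.}
For $s\ge2$, put $k=\lfloor s/2\rfloor$ and $b=\lfloor d/(2k)\rfloor$. Index $2kb$ of the features by $(i,j,\pm)$ with $i\in[k]$ and $j\in[b]$. Encode a pair $(i,\bm\xi)\in[k]\times[B]^b$ as the point with
\[
x_{i,j,+}=\xi_j\qquad\text{and}\qquad x_{i,j,-}=B+1-\xi_j\qquad(j\in[b])\ ,
\]
and all other features zero. For a word $\omega=(j_i,z_i)_{i\in[k]}\in([b]\times[B])^k$, define
\[
\C_\omega=\bigcap_{i\in[k]}\{\x:\ x_{i,j_i,+}\le z_i,\ \ x_{i,j_i,-}\le B+1-z_i\}\in\R_s\ .
\]
For $s=1$, put $k=1$ and $b=d$, encode $(1,\bm\xi)$ as $\x=\bm\xi$, and let $\C_\omega=\{\x:z_1-1<x_{j_1}\le z_1\}$.

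In both cases, the point $(i,\bm\xi)$ lies in $\C_\omega$ exactly when $\xi_{j_i}=z_i$. The point $\x_*=(B+1,\dots,B+1)$ lies in no $\C_\omega$. Let $\nu$ be the uniform distribution on the encoded points, so that $\nu(\C_\omega)=1/B$.

Let $q=bB\ge16$. At most $2^kq^{k/2}$ words differ from a given word in fewer than $k/2$ positions. A greedy choice therefore gives a set $\Omega$ of $M\ge(q/4)^{k/2}\ge q^{k/4}\ge2$ words with pairwise Hamming distances at least $k/2$. We have $k\ge s/3$ and $b\ge d/(2s)$. Hence $q^2\ge d/(4s\gamma)$ and $q^4\ge2d/(s\gamma)$, which gives
\begin{equation}\label{eq:M}
\ln M\ge\frac s{48}\ln\frac{2d}{s\gamma}\ .
\end{equation}
If two words differ at position $i$, then a uniform $\bm\xi$ meets both conditions at that position with probability at most $1/B^2$. Thus the overlap $o(\omega,\omega')=B\,\nu(\C_\omega\cap\C_{\omega'})$ satisfies
\begin{equation}\label{eq:overlap}
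o(\omega,\omega)=1\qquad\text{and}\qquad o(\omega,\omega')\le\frac12+\frac1{2B}\le\frac34\quad\text{for distinct }\omega,\omega'\in\Omega\ .
\end{equation}

\paragraph{Step 2: the distributions.}
For $\epsilon\in(0,1/4]$, let $\nu_\omega$ have density $f_\omega=1+\epsilon(\I[\x\in\C_\omega]-1/B)\in[3/4,5/4]$ with respect to $\nu$. Put $(\nu^l,\nu^u)=(\nu_\omega,\nu)$ if $n=n_l/\beta$, and $(\nu^l,\nu^u)=(\nu,\nu_\omega)$ otherwise. With $\nu_*$ the point mass at $\x_*$, define
\[
P_\omega=\frac\theta4\,\nu^l+\Big(1-\frac\theta4\Big)\nu_*\qquad\text{and}\qquad Q_\omega=\theta\beta\,\nu^u+(1-\theta\beta)\,\nu_*\ .
\]
We have $\beta P_\omega\le Q_\omega$. On the support of $\nu$ this follows from the range of $f_\omega$, and at $\x_*$ it follows from $\beta(1+\theta)\le1$. Let $\D_{\rm kc}$ have marginal $P_\omega$ and label $1$, and let $\D_{\rm ac}$ have marginal $(Q_\omega-\beta P_\omega)/\theta$. The resulting $\D_\omega$ satisfies Assumption~\ref{ass:shift} and has marginal $Q_\omega$. Under it, each box of Step 1 has mass at least $3\theta\beta/(4B)\ge\gamma$.

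\paragraph{Step 3: separation and divergence.}
The $\nu$-average of $f_{\omega'}$ over $\C_\omega$ is $1+z$, where $z=\epsilon(o(\omega,\omega')-1/B)\in[-1/4,1/4]$. Under $\D_{\omega'}$, the fraction of class $1$ in $\C_\omega$ is therefore $r=(1+z)/4$ if $n=n_l/\beta$, and $r=1/(4(1+z))$ otherwise. The optimal loss is $\Ls^*_{\C_\omega}=2r(1-r)$. On this range of $z$, we have $r\le1/3$ and $|dr/dz|\ge4/25$. The loss is thus monotone in $z$, with slope at least $\frac23\cdot\frac4{25}>\frac1{10}$ in absolute value. By Eqn.~\eqref{eq:overlap},
\begin{equation}\label{eq:sep}
\big|\Ls^*_{\C_\omega}(\D_\omega)-\Ls^*_{\C_\omega}(\D_{\omega'})\big|\ge\epsilon/40\qquad\text{for distinct }\omega,\omega'\in\Omega\ .
\end{equation}
Next,
\[
{\rm KL}(\nu_\omega\|\nu_{\omega'})\le\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\,d\nu\le\frac43\cdot\frac{2\epsilon^2}B\le\frac{3\epsilon^2}B\ .
\]
Only one of the two samples depends on $\omega$. Its size times the weight of $\nu_\omega$ is at most $n\theta\beta$. Hence the laws of $(S_l,S_u)$ have pairwise divergences at most $3n\theta\beta\epsilon^2/B\le12\gamma n\epsilon^2$. Given $h>0$, we choose
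\[
\epsilon=\min\left\{\frac14,\sqrt{\frac h{48\gamma n}}\right\},
\]
so that these divergences are at most $h/4$.

\paragraph{Step 4: testing.}
Take $h=\ln(1/\delta)$ and two distinct words $\omega,\omega'\in\Omega$. By Eqn.~\eqref{eq:sep}, an estimate of $\Ls^*_{\C_\omega}$ with error below $\epsilon/80$ distinguishes $\D_\omega$ from $\D_{\omega'}$. By (F4), under one of them the error is at least $\epsilon/80$ with probability at least $\delta^{1/4}/4>\delta$. This proves (a) for $\C_\omega$. For a general $\C\subsetneq\X$, map $\C_\omega$ to a point of $\C$ and its complement to a point of $\X\setminus\C$. This preserves Assumption~\ref{ass:shift}, the mass of the node and its loss, and it does not increase the divergence. Part (a) follows.

For (b), take $h=\max\{\ln M,\ln(1/\delta)\}$. If $h=\ln(1/\delta)$, the preceding argument applies to $\C_\omega\in\R_s$. Otherwise $h=\ln M$ and $M>16$. By Eqn.~\eqref{eq:sep}, estimates with error below $\epsilon/80$ on all $\C_\omega$, $\omega\in\Omega$, identify the true word. By (F4), this fails under some $\D_\omega$ with probability at least $1-1/4-1/4>\delta$. Finally, Eqn.~\eqref{eq:M} gives $h\ge c\,(s\ln(2d/(s\gamma))+\ln(1/\delta))$, which proves (b). \qed

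\subsection{Proofs of Theorems~\ref{thm:split} and~\ref{thm:separation}}\label{app:split}

Both proofs use the following lemma.

\begin{lemma}\label{lem:contrast}
If $\C_1$ and $\C_2$ are $\alpha$-accurate, then $|\sqrt{\hat\Gamma}-\sqrt\Gamma|\le20\sqrt\alpha$.
\end{lemma}

\begin{proof}
For $z,w\ge0$, let $\psi(z,w)=zw/\sqrt{z^2+w^2}$, with $\psi(0,0)=0$. Then $\psi(z,w)\le\min\{z,w\}$. Moreover, $\psi$ is $1$-Lipschitz in each argument, because $\partial\psi/\partial z=w^3/(z^2+w^2)^{3/2}\in[0,1]$. Let $\psi_0$ and $\hat\psi$ be its values at $(\sqrt{p_{\C_1}},\sqrt{p_{\C_2}})$ and $(\sqrt{\hat p_{\C_1}},\sqrt{\hat p_{\C_2}})$. We have $\sqrt\Gamma=\psi_0\|\bpi_{\C_1}-\bpi_{\C_2}\|$ and $\sqrt{\hat\Gamma}=\hat\psi\|\bth_{\C_1}-\bth_{\C_2}\|$. By Lemma~\ref{lem:det},
\[
\big|\sqrt{\hat\Gamma}-\sqrt\Gamma\big|\le\hat\psi\sum_{i=1}^2\|\bth_{\C_i}-\bpi_{\C_i}\|+\sqrt2\,|\hat\psi-\psi_0|\le(14+4\sqrt2)\sqrt\alpha\le20\sqrt\alpha\ .\qedhere
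\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Apply Lemma~\ref{lem:uniform} to $\R_s=\R_{\min\{s,d\}}$ with $\gamma=1/n$. With probability at least $1-\delta$, every node of $\R_s$ is $\alpha$-accurate, and Lemma~\ref{lem:contrast} gives the first claim. For the second, apply the first claim to the selected split and to any competitor, and take the supremum over competitors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Here $n=n_l/\beta$ for all large $n_l$.

(a) Let $Z_j=n_l^{-1/2}\sum_{(\x,y)\in S_l}(2x_j-1)$. By the central limit theorem, $(Z_1,\dots,Z_m)$ converges in law to a standard normal vector. Since $n_u/n_l\to\infty$, the two children $\B$ of the split on feature $j$ satisfy
\[
\hat p_\B=\frac\beta2+o_P(n^{-1/2})\qquad\text{and}\qquad\hat a_\B=\frac\beta2\pm\frac{\beta Z_j}{2\sqrt{n_l}}\ ,
\]
with opposite signs for the two children. The label frequencies $\hat{\bm q}=\hat\ba_\B/\hat a_\B$ obey $|\hat q_1-1/2|\le\epsilon+O_P(n^{-1/2})$. As $\epsilon^2=o(n^{-1/2})$,
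\[
\|\hat{\bm q}\|^2=\frac12+2\Big(\hat q_1-\frac12\Big)^2=\frac12+o_P(n^{-1/2})\ .
\]
Also $1-\hat r=(\hat p_\B-\hat a_\B)_+/\hat p_\B=O_P(n^{-1/2})$. Eqn.~\eqref{eq:rq} then gives $\G_\B=1/2+(1-\hat r)+o_P(n^{-1/2})$. Summing over the two children,
\[
\sum_\B\hat p_\B\G_\B=\frac{\hat p_\C}2+\sum_\B(\hat p_\B-\hat a_\B)_++o_P(n^{-1/2})
=\frac{\hat p_\C}2+\frac{\beta\,(|Z_j|+o_P(1))}{2\sqrt{n_l}}\ .
\]
Maximizing the reduction thus amounts to minimizing $|Z_j|+o_P(1)$ over $j\in[m]$. The limiting variables are i.i.d.\ and continuous, so the minimizer is asymptotically uniform on $[m]$.

(b) Apply Eqn.~\eqref{eq:fixedacc} to the $2m$ children with $t=\sqrt{gn}\to\infty$. With probability tending to one, they are all $\alpha$-accurate for $\alpha=t/n=o(g)$. By Lemma~\ref{lem:contrast}, $\sqrt{\hat\Gamma}\ge\sqrt g-20\sqrt\alpha$ for the split on $j^*$, and $\sqrt{\hat\Gamma}\le20\sqrt\alpha$ for the others. The former bound eventually exceeds the latter.

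(c) Compare each $j^*$ with the model $\epsilon=0$. The unlabeled sample has the same law in both, and the divergence for the labeled sample is at most $4n_l\epsilon^2\to0$. By Pinsker's inequality, the probability of selecting $j^*$ differs by $o(1)$ from its value under $\epsilon=0$. Those $m$ values sum to one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tree}}

We work on the event in the proof of Theorem~\ref{thm:split}, on which every node of $\R_s$ is $\alpha$-accurate. At a node $\C$ of depth less than $s$, the selected split has gain
\[
\Gamma\ge\big(\sqrt{\lambda W(\C)}-40\sqrt\alpha\big)_+^2\ge\lambda W(\C)-80\sqrt{\alpha W(\C)}\ .
\]
The variance decomposition gives $W(\C_1)+W(\C_2)=W(\C)-\Gamma$. Let $W_k$ be the sum of $W(\C)$ over the $2^k$ nodes of depth $k$. By the Cauchy--Schwarz inequality,
\[
W_{k+1}\le(1-\lambda)W_k+80\sqrt{2^k\alpha W_k}\le\left(\sqrt{(1-\lambda)W_k}+40\sqrt{\frac{2^k\alpha}{1-\lambda}}\right)^2.
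\]
Since $W_0\le1$, taking square roots and iterating gives $\sqrt{W_s}\le(1-\lambda)^{s/2}+100\sqrt{2^s\alpha/(1-\lambda)}$. Finally, $\bpi_\C$ is the mean of $\bm\eta$ on $\C$, so Lemma~\ref{lem:det} yields
\[
\E_{\x}\|\T(\x)-\bm\eta(\x)\|^2=W_s+\sum_{\text{leaves }\C}p_\C\|\bth_\C-\bpi_\C\|^2\le W_s+49\cdot2^s\alpha\ .
\]
Substituting the bound on $W_s$ and the value of $\alpha$ proves the claim. \qed

\end{document}
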